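# Self-Supervised Equivariance and Disentanglement from 2d+1 Samples per Cluster

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant self-supervised methods train an encoder together with a predictor of how features move under augmentation. The loss is evaluated on finitely many samples, and the predictor is not required to obey a group law. Existing guarantees bridge this gap by using the entire data distribution, by bounding the capacity of the encoder, or by restricting the predictor to commuting planar rotations. We show that none of these devices is needed. Let a cluster be an orbit of a compact connected Lie group of augmentations, and let the features have dimension $d$. Almost surely, zero loss on $2d+1$ random samples forces the encoder to be exactly equivariant on the whole cluster, and forces an arbitrary linear predictor to be a group representation. This holds simultaneously for all continuous encoders when the augmentations cover the group, and for all analytic encoders under arbitrarily weak augmentations. The number $2d+1$ is independent of the group and is sharp, already for $SO(3)$. With $n$ additional non-cyclic factors, $(n+2)d+1$ samples suffice, which is optimal up to a factor of two. These results follow from a rigidity theorem on random translates of a vector, which holds in all unitary representations at once.

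## 1 Introduction

A disentangled representation assigns the independent factors of the data to separate feature subspaces. In the group-theoretic formulation of Higgins et al. (2018), this rests on equivariance: a transformation of the data must induce the same transformation of the features, whichever input it is applied to.

Self-supervised methods pursue equivariance by predicting the feature of an augmented sample from the feature of the original. The predictor may be an orthogonal matrix (Gupta et al., 2023) or a general linear map (Garrido et al., 2023; Schmidt et al., 2025). It is fitted on the training samples only. A flexible encoder can fit arbitrary values on any finite set, so it is unclear why the fitted relation should hold anywhere else.

The work on Cluster-Dependent Rotational Equivariance for Disentanglement (CD-RED; Anonymous, n.d.) takes a step on this question. Its predictor is a product of planar rotations whose angles come from unconstrained networks. Its Corollary 1 shows that two incommensurate displacements between training samples force the angle along that axis to be linear. A finite training set can therefore impose an exact law on an infinite-dimensional model class. The argument, however, needs commuting rotations in preassigned planes and training pairs that differ in a single factor. The resulting disentanglement guarantee concerns the training points.

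We ask how general this phenomenon is. With a general linear predictor, any $d$ samples with independent features can be fitted by any encoder. With non-commuting augmentations, the constraints can no longer be combined by adding angles. It is not evident that any finite number of samples suffices for all encoders.

The contributions of this paper are the following.

- **Rigidity of random translates.** For almost every choice of $2d+1$ elements of a compact connected Lie group, the translates of any vector in any unitary representation span either more than $d$ dimensions or the whole orbit (Theorem 1).
- **Exact generalization without capacity control.** Zero loss on $2d+1$ samples implies equivariance on the entire cluster. Each non-cyclic factor costs at most $d$ further samples (Theorem 2).
- **Lower bounds.** The compact bound is attained, and the non-cyclic bound is tight up to a factor of two (Proposition 3).
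- **Disentanglement on all data.** We obtain it for preassigned subspaces and arbitrary factor groups. For several independently oriented objects, we obtain it with no preassigned subspaces (Proposition 4).

## 2 Preliminary and Related Work

We use the pipeline $\mathcal Z\xrightarrow{\varphi}\mathcal X\xrightarrow{f}\mathbb R^d$, where $\varphi$ is an unknown injective renderer and $f$ is the encoder. As in CD-RED, a cluster consists of the latents that share their content and differ in style. We take cluster assignments as given and treat one cluster at a time, so each cluster may have its own predictor.

**Augmentations as a group.** The style variations form a group
$$G=K\times\mathbb R^n ,$$
which acts transitively on the cluster $\mathcal Z$. Here $K$ is a compact connected Lie group, modeling factors such as hue and 3D pose, and $\mathbb R^n$ models non-cyclic factors such as position. We fix $z_0\in\mathcal Z$ and write
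$$\Phi(g)=f(\varphi(g\cdot z_0)).$$
We always assume that $\Phi$ is continuous and bounded. This includes features on the hypersphere.

**Guarantees from the full distribution.** Identifiability results for equivariant or perturbation-based learning usually impose their objective on the whole data support (Ahuja et al., 2022; Koyama et al., 2023; Schmidt et al., 2025). If the prediction identity holds at every input, the group law follows by composing two augmentations. Our task is to reach every input from finitely many.

**Guarantees from finite samples.** Uniform convergence gives approximate identifiability, with a sample size that grows with the complexity of the encoder class (Lyu & Fu, 2022). Sontag (2002) shows that $2r+1$ generic experiments distinguish all distinguishable members of an analytic family with $r$ parameters. For a network, $r$ is the number of weights. Our bound involves the feature dimension instead, and our encoders range over an infinite-dimensional space.

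## 3 Finite-Sample Equivariance

### 3.1 The Objective

The training latents are $z_i=h_i\cdot z_0$ for $i=1,\dots,N$, where $(h_1,\dots,h_N)$ has a density with respect to Haar measure on $G^N$. The density may be concentrated on an arbitrarily small region. Augmentations are drawn from a probability measure $\mu$ on $G$. A *predictor* assigns a matrix $M_g\in\mathbb R^{d\times d}$ to each augmentation, with no continuity, invertibility or group law required. The training loss is
$$\mathcal L(f,M)=\frac1N\sum_{i=1}^N\mathbb E_{g\sim\mu}\big\|f(\varphi(g\cdot z_i))-M_g\,f(\varphi(z_i))\big\|^2. \tag{1}$$

The equivariance loss of CD-RED is, up to scale, the case $M_g=H_c^{-1}\mathcal R(\theta_g)H_c$. The pairwise loss of Gupta et al. (2023) is also covered. If it vanishes, the original and augmented features have equal Gram matrices, so some orthogonal $M_g$ makes (1) vanish.

**Assumption 1** (Coverage or analyticity). *The measure $\mu$ has a density that is positive on a nonempty open set $\Omega\subseteq G$. Moreover, either $\Omega=G$ or $\Phi$ is real-analytic.*

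The first alternative allows every continuous encoder. The second allows arbitrarily weak augmentations, and holds for a tanh or GELU network composed with an analytic renderer. Some such condition is necessary, because a merely continuous encoder can be modified freely on an open region that no augmented sample visits.

### 3.2 From Zero Loss to a Rank Condition

Suppose that $\mathcal L=0$. Every linear relation $\sum_i c_i\Phi(h_i)=0$ is preserved by $M_g$, so that $\sum_i c_i\Phi(gh_i)=0$. The $N$ functions $g\mapsto\Phi(gh_i)$ therefore span at most $d$ dimensions. These functions are translates of a single function. Equivariance will follow if we can show that they span all of its translates.

The difficulty is the order of quantifiers. The encoder is chosen after the samples, and it may use representations of $G$ of arbitrarily large dimension. It thus has unboundedly many parameters with which to fit the $N$ samples, and counting parameters gives no bound.

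## 4 Theoretical Results

We first state the rigidity theorem and its consequence for equivariance. We then show that the sample size is sharp and derive disentanglement. All proofs are in Appendix A.

### 4.1 Rigidity of Random Translates

**Theorem 1** (Rigidity). *Let $G=K\times\mathbb R^n$ and $N\ge(n+2)d+1$. For almost every $(h_1,\dots,h_N)\in G^N$, every continuous unitary representation $\pi$ of $G$ and every vector $v$ satisfy*
$$\dim\operatorname{span}\{\pi(h_1)v,\dots,\pi(h_N)v\}\ \ge\ \min\{d+1,\ \dim\operatorname{span}\pi(G)v\}. \tag{2}$$
*In particular, $2d+1$ elements suffice for every compact connected Lie group.*

For one irreducible representation of $K$, the inequality is an algebraic condition, so it is enough to find one good tuple in the complexified group. We send the samples to infinity two at a time. In the limit, each pair either contributes a vector independent of the earlier ones, or collapses onto the highest weight line, which does not depend on $v$. Either outcome is worth one dimension.

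### 4.2 Exact Equivariance

**Theorem 2** (Equivariance from finitely many samples). *Let $N\ge(n+2)d+1$. With probability one over the training set, the following holds for every encoder and predictor that satisfy Assumption 1 and $\mathcal L(f,M)=0$. Let $W$ be the span of the $N$ training features. Then $W$ contains all features of the cluster, and there is a continuous representation $\rho:G\to GL(W)$ such that*
$$f(\varphi(g\cdot z))=\rho(g)\,f(\varphi(z))\qquad\text{for all }g\in G,\ z\in\mathcal Z .$$
*The representation is orthogonal in a suitable basis, and $M_g|_W=\rho(g)$ for $\mu$-almost every $g$.*

The exceptional training sets depend only on $G$, $d$ and $N$. They do not depend on the renderer, the architecture or the training algorithm. The rotation structure that CD-RED builds into its predictor thus appears by itself, up to a linear change of coordinates, and it also appears for non-commuting augmentations.

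### 4.3 The Sample Size Is Sharp

**Proposition 3** (Lower bounds). *Let $\mathcal Z=G$ and $d\ge2$, and consider one of the following cases.*

1. *$G=SO(d+1)$ and $N=2d$.*
2. *$G=SO(3)$, $d$ is even, and $N=2d$.*
3. *$G=\mathbb R^n$ with $n\ge1$, $d$ is even, and $N=(n+2)d/2$.*

*For a nonempty open set of training sets, some bounded analytic encoder attains zero loss for every $\mu$, yet is not equivariant under any linear action on its features.*

The counterexample projects a $(d+1)$-dimensional equivariant embedding onto a hyperplane through all the training samples. The projection loses nothing on those samples, so the loss cannot detect it.

### 4.4 Disentanglement

Let $G=G_1\times\dots\times G_m$ act factorwise on $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_m$, and write $z=(z^{(1)},\dots,z^{(m)})$.

**Proposition 4** (Disentanglement on the whole cluster). *In the setting of Theorem 2, the following hold.*

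1. ***Assigned subspaces.*** *If $M_g=\operatorname{diag}(M^{(1)}_{g_1},\dots,M^{(m)}_{g_m},I)$, then the $j$-th block of $f(\varphi(z))$ depends only on $z^{(j)}$, for all $z\in\mathcal Z$. Suppose further that $G_j=\mathcal Z_j$ is a line or a circle, that $M^{(j)}_t$ is the planar rotation $R(\theta_j(t))$, and that the block is not identically zero. Then the block equals $R(c_jz^{(j)})b_j$ for a constant $c_j$ and a vector $b_j$, and $\theta_j(t)\equiv c_jt \pmod{2\pi}$ for almost every sampled $t$.*
2. ***No assigned subspaces.*** *Let $G_j=SO(3)$ and $\mathcal Z_j=\mathbb S^2$ for all $j$, and let $d\le3m+1$. If $f$ is injective on the cluster, then for an unrestricted linear predictor*
$$f(\varphi(z))=b+\sum_{j=1}^m A_jz^{(j)},$$
*where $[A_1\ \cdots\ A_m]$ has rank $3m$.*

Part 1 gives the linear angle law of CD-RED at every latent, without single-factor pairs in the training set. By Part 2, $6m+3$ samples identify the directions of $m$ objects up to an affine map.

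## 5 Additional Related Work

**Random generation and dimension expansion.** Almost every pair of elements generates a dense subgroup of a compact connected Lie group (Auerbach, 1934; Schreier & Ulam, 1935). This is essentially the case $d=1$, $n=0$ of Theorem 1. For $d>1$, a linear relation among translates no longer defines a subgroup. Spectral gaps give dimension bounds (Lubotzky & Zelmanov, 2008), but random sampling in the manner of Alon & Roichman (1994) costs a factor logarithmic in the dimension of the representation, which is unbounded here. Reineke (2024) proves sharp dimension expansion for generic matrices, with no constraint that they come from a given group. Jezernik & Špenko (2026) cover an irreducible representation by translates of a subspace, chosen after the subspace, and show that a logarithmic loss can be unavoidable in that problem. In Theorem 1 the translates are chosen first, and no such factor appears.

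**Functional equations and homomorphism tests.** Montel-type theorems recover exponential polynomials from finitely many shifts. Almira (2020) assumes a linear dependence along an arithmetic progression in each shift direction, a structure that random samples do not have. Derandomized homomorphism tests (Shpilka & Wigderson, 2006) also restrict one argument of the group law to a small set. They concern group-valued maps on finite groups and rely on expansion.

**Degeneration methods.** Our proof borrows three known devices. Generic initial objects are Borel-stable (Galligo, 1974). A space pairs nondegenerately with its initial terms, as in least interpolation (de Boor & Ron, 1990). The diagonal in a product of projective spaces can be degenerated into simpler pieces, as in the theory of Mustafin varieties (Cartwright et al., 2011). In addition, Lemma 3 adapts the dimension count of Sontag (2002).

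## 6 Conclusion

For compact connected augmentation groups, the worst-case number of random samples that turns zero training loss into exact equivariance is $2d+1$. It is governed by the feature dimension alone.

The results have limits. They concern the loss averaged over augmentations, and they do not address optimization or the prevention of collapse. For small nonzero loss we prove stability without a rate (Remark 2). Bounded augmentations combined with non-analytic encoders fall outside Assumption 1. Finally, the lower bounds use unnormalized features, and a factor of two remains open when $n\ge1$.

## A Proofs and Remarks

### A.1 Preliminary

We assume that $G$ is nontrivial. The *rank* of a tuple of vectors or lines is the dimension of its span. A vector is *cyclic* if its orbit spans the representation.

Let $K_{\mathbb C}$ be the complexification of $K$. It is a connected reductive algebraic group in which $K$ is Zariski dense. Every finite-dimensional unitary representation of $K$ extends to a rational representation of $K_{\mathbb C}$ with the same invariant subspaces. We write the action as $v\mapsto yv$.

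Fix a maximal torus of $K$ with Lie algebra $\mathfrak t$. Choose $H\in i\mathfrak t$ on which distinct weights take distinct values; this excludes only countably many hyperplanes. The *height* of a weight is its value at $H$, and the positive roots are those of positive height. With $X_\alpha$ denoting nonzero root vectors, put
$$\tau(t)=\exp(tH),\qquad u=\exp\Big(\sum_{\alpha\text{ simple}}X_\alpha\Big).$$

Let $V$ be irreducible. It is the orthogonal sum of its weight spaces $V_0,V_1,\dots$, of heights $\eta_0>\eta_1>\cdots$, and $V_0$ is a line. Let $P_k$ be the projection onto $V_k$. We write $V_{<k}$, $V_{\le k}$ and $V_{\ge k}$ for the corresponding sums over indices. Then
$$(u-1)V_{\le k}\subseteq V_{<k},\qquad\text{and } u\text{ fixes no nonzero vector of }V_k\text{ for }k\ge1. \tag{3}$$
To see the second claim, note that a vector $\ell\in V_k$ fixed by $u$ is killed by $\log u=\sum X_\alpha$. The terms $X_\alpha\ell$ have distinct weights, so each vanishes. A nonzero such $\ell$ is a highest weight vector, and hence $k=0$.

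For a nonzero subspace $U\subseteq V$, define
$$U_k=U\cap V_{\ge k},\qquad I_k=P_kU_k,\qquad \operatorname{in}(U)=\bigoplus_k I_k .$$

**Lemma 1** (Initial subspaces). *Let $V$ be irreducible and $U\ne0$.*

1. *$\tau(t)U\to\operatorname{in}(U)$ in the Grassmannian as $t\to\infty$.*
2. *$\operatorname{in}(U)\cap U^\perp=0$.*
3. *For some $y\in K$, the space $\operatorname{in}(yU)$ is $u$-stable and contains $V_0$.*

*Proof.* (1) Choose a basis of $U$ adapted to the filtration $(U_k)$. For a basis vector $v\in U_k\setminus U_{k+1}$, we have $e^{-t\eta_k}\tau(t)v\to P_kv$. These limits form a basis of $\operatorname{in}(U)$.

(2) Let $0\ne e\in\operatorname{in}(U)$, and let $k$ be the largest index with $P_ke\neq0$. Choose $v\in U_k$ with $P_kv=P_ke$. Since $e\in V_{\le k}$ and $v\in V_{\ge k}$, we get $\langle e,v\rangle=\|P_ke\|^2\ne0$.

(3) Let $\omega\in\Lambda^{\dim U}V$ represent $U$, and let $\eta$ be the largest height in the submodule spanned by $K\omega$. For some $y\in K$, the height-$\eta$ component $\omega'$ of $y\omega$ is nonzero. By (1), $\omega'$ represents $\operatorname{in}(yU)$. Positive root vectors raise height, so they kill $\omega'$. Hence $\operatorname{in}(yU)$ is $u$-stable. By the first part of (3), $u$ fixes the first nonzero graded piece of $\operatorname{in}(yU)$ pointwise. By the second part, that piece is $V_0$. ∎

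For a nonempty Zariski-closed set $Y\subseteq\mathbb P(V)^L$, define
$$r(Y)=\max_{y\in K_{\mathbb C}^L}\ \min_{e\in Y}\ \operatorname{rank}(y_1e_1,\dots,y_Le_L).$$
This number is unchanged by permuting or translating coordinates, and $r(Y\times\mathbb P(V))\ge r(Y)$.

**Lemma 2** (Unions and limits).

1. *For each $s$, the tuples $y$ for which the inner minimum is at least $s$ form a Zariski-open set. Consequently $r(Y\cup Y')=\min\{r(Y),r(Y')\}$.*
2. *Let $\gamma(t)\in K_{\mathbb C}^L$. Suppose that $Y'$ is Zariski closed and contains every limit of a sequence $\gamma(t_\nu)e_\nu$ with $t_\nu\to\infty$ and $e_\nu\in Y$. Then $r(Y)\ge r(Y')$.*

*Proof.* (1) The pairs $(y,e)$ of rank less than $s$ form a closed subset of $K_{\mathbb C}^L\times Y$. Its projection is closed because $Y$ is projective. The formula for unions follows because two nonempty open subsets of the irreducible variety $K_{\mathbb C}^L$ intersect.

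(2) Let $y$ attain $r(Y')$. Suppose that $y\gamma(t)Y$ contains a tuple of rank less than $r(Y')$ for arbitrarily large $t$. By compactness, a subsequence of these tuples converges to a point of $yY'$. Rank cannot increase in a limit, which contradicts the choice of $y$. ∎

The last tool removes parameters at the cost of one sample each. We use it for two classes of sets: constructible sets in complex varieties, with complex dimension, and globally subanalytic sets, with real dimension. Both classes have the following standard properties.

- They are closed under Boolean operations, products and projections.
- In any family, the parameters whose fibre has a given dimension form a set in the class.
- A family with $k$-dimensional fibres over a $b$-dimensional base has dimension $b+k$.

For constructible sets, these are Chevalley's theorems. For subanalytic sets, see van den Dries (1986; 1998, Chapter 4).

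**Lemma 3** (One sample per parameter). *In either class, let $\dim X=m\ge1$ and $\dim\Theta\le p$. Let $Z\subseteq\Theta\times X^s$ have all fibres $Z_\theta$ of dimension less than $sm$. Let $Z^+$ be the set of $h\in X^{s+p}$ for which some $Z_\theta$ contains every subsequence of $h$ of length $s$. Then $\dim Z^+<(s+p)m$.*

*Proof.* Put $Z^{(s)}=Z$. Recursively, let $Z^{(k-1)}\subseteq\Theta\times X^{k-1}$ consist of the points over which $Z^{(k)}$ has an $m$-dimensional fibre. If $\theta\in Z^{(0)}$, then $\dim Z^{(k)}_\theta=km$ for every $k$, which fails at $k=s$. So $Z^{(0)}$ is empty.

Let $h\in Z^+$ with witness $\theta$. Read the entries of $h$ in order, starting with an empty list. When the list has length $k$, append $h_i$ if $(\theta,\text{list},h_i)\notin Z^{(k+1)}$, and skip $h_i$ otherwise. At all times $(\theta,\text{list})\notin Z^{(k)}$. So each skipped entry lies in a set of dimension at most $m-1$ determined by $\theta$ and the earlier entries.

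By the choice of $\theta$, the list never reaches length $s$. At least $p+1$ entries are therefore skipped. For each of the finitely many skipping patterns, the pairs $(\theta,h)$ form a set of dimension at most $p+(s+p)m-(p+1)$. Projecting to $h$ proves the lemma. ∎

### A.2 Proof of Theorem 1

We treat irreducible representations of $K$ first, then direct sums, then non-cyclic factors, and finally infinite-dimensional representations.

**Lemma 4** (Irreducible representations). *Let $V$ be irreducible of dimension $D$, and let $q\ge0$. For all $h$ in a nonempty Zariski-open subset of $K_{\mathbb C}^{2q+1}$, every $v\ne0$ satisfies*
$$\operatorname{rank}(h_1v,\dots,h_{2q+1}v)\ge\min\{D,q+1\}.$$

*Proof.* Let $\Delta_L(U)=\{(e,\dots,e):e\in\mathbb P(U)\}\subseteq\mathbb P(V)^L$. Call nonzero subspaces $E_1,\dots,E_b,U$ *admissible* if the sum of the $E_i$ is direct and is orthogonal to $U$. We claim that for admissible subspaces and all $a,q\ge0$, the set
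$$Y=\mathbb P(E_1)\times\dots\times\mathbb P(E_b)\times\{V_0\}^{2a}\times\Delta_{2q+1}(U) \tag{4}$$
satisfies
$$r(Y)\ge\min\{D,\ a+b+q+1\}. \tag{5}$$
By Lemma 2(1), the case $a=b=0$, $U=V$ gives the lemma. We prove (5) by induction on $q$.

*Base case.* For $q=0$, start from the $b+1$ independent subspaces $E_1,\dots,E_b,U$. While the family has fewer than $D$ members, two unused copies of $V_0$ suffice to increase its size by one:

- If the sum of the family is not $V$, irreducibility gives a translate of $V_0$ outside that sum. Add it to the family.
- If the sum is $V$, some member has dimension at least two. Remove that member, and add two translates of $V_0$ one after the other.

We reach $\min\{D,a+b+1\}$ independent subspaces, attached to distinct coordinates of $Y$. Any choice of one line in each is independent, which proves (5).

*Induction step: first limit.* Let $q\ge1$. Translating all the $E_i$ and $U$ by one element of $K$ preserves admissibility and $r(Y)$. By Lemma 1(3), we may assume that $\operatorname{in}(U)$ is $u$-stable and that $I_0=V_0$.

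Apply $\tau(t)$ to two of the $2q+1$ diagonal coordinates. Consider unit vectors $v_\nu\in U$ with $v_\nu\to v$, such that the lines through $\tau(t_\nu)v_\nu$ converge to a line $e$. By Lemma 1(1), $e\subseteq\operatorname{in}(U)$. Let $k$ be the first index with $P_kv\ne0$, so that $v\in U_k$. For $j>k$,
$$\frac{\|P_j\tau(t_\nu)v_\nu\|}{\|P_k\tau(t_\nu)v_\nu\|}=O\big(e^{t_\nu(\eta_j-\eta_k)}\big)\longrightarrow0 .$$
Thus $e\subseteq I_{\le k}:=I_0\oplus\dots\oplus I_k$.

By Lemma 2, it suffices to prove the bound (5) after replacing $\Delta_{2q+1}(U)$ by
$$\Delta_2(I_{\le k})\times\Delta_{2q-1}(U_k),$$
separately for each $k$ with $I_k\ne0$. For $k=0$, the resulting set has the form (4) with parameters $(a+1,b,q-1)$, and the induction hypothesis applies.

*Induction step: second limit.* Let $k\ge1$. Apply $(\tau(t),\tau(t)u)$ to $\Delta_2(I_{\le k})$. Let $(e',e'')$ be a limit of the lines through $(\tau(t_\nu)w_\nu,\tau(t_\nu)uw_\nu)$, where $0\neq w_\nu\in I_{\le k}$. The space $I_{\le k}=\operatorname{in}(U)\cap V_{\le k}$ is stable under $\tau(t)$ and $u$, so it contains both lines. We show that at least one of them lies in $I_{<k}:=I_0\oplus\dots\oplus I_{k-1}$.

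Suppose instead that both have a nonzero $V_k$-component. Scale $w_\nu$ so that $\|P_kw_\nu\|=1$. Since $P_ke'\ne0$, the quantities $e^{t_\nu(\eta_j-\eta_k)}\|P_jw_\nu\|$ are bounded for $j<k$. Hence $P_jw_\nu\to0$ for $j<k$, and along a subsequence $w_\nu$ converges to a unit vector $\ell\in V_k$. We also have $P_kuw_\nu=P_kw_\nu$, so the same argument applied to $e''$ gives $uw_\nu\to\ell$. Therefore $u\ell=\ell$, contradicting (3).

All limits thus lie in
$$\big(\mathbb P(I_{<k})\times\mathbb P(V)\big)\cup\big(\mathbb P(V)\times\mathbb P(I_{<k})\big).$$
Apply Lemma 2 and discard the unconstrained coordinate. What remains has the form (4) with parameters $(a,b+1,q-1)$, with $E_{b+1}=I_{<k}$ and with $U_k$ in place of $U$.

It remains to check admissibility. The space $I_{<k}$ is nonzero because it contains $V_0$. It meets $E_1\oplus\dots\oplus E_b\subseteq U^\perp$ trivially, by Lemma 1(2). It is orthogonal to $U_k\subseteq V_{\ge k}$, and so are the earlier $E_i$, since $U_k\subseteq U$. The induction hypothesis now gives (5). ∎

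*Intuition:* A vector can avoid the highest weight line only by lying in a smaller subspace $U_k$. The directions it gives up are the ones in which the current pair of samples supplies an independent vector.

**Lemma 5** (Direct sums). *Let $V$ be a finite-dimensional representation of $K$ with $\dim V\ge d+1$. For all $h$ outside a proper Zariski-closed subset of $K_{\mathbb C}^{2d+1}$, every cyclic $v\in V$ satisfies $\operatorname{rank}(h_1v,\dots,h_{2d+1}v)\ge d+1$.*

*Proof.* The claim is immediate if $K$ is trivial. Otherwise, list irreducible summands of $V$ in nonincreasing order of their top heights. Project onto the shortest initial segment of dimension at least $d+1$. This preserves cyclicity and does not increase rank. We may therefore assume that
$$V=V'\oplus V'',\qquad p:=\dim V'\le d,\qquad j:=d+1-p\le\dim V'',$$
where $V''$ is irreducible and its top height is at most that of every irreducible summand of $V'$.

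Fix a cyclic vector $v'\in V'$. Steps 1 and 2 show that $p+2j-1$ samples suffice for the cyclic vectors of the form $(v',v'')$. Step 3 lets $v'$ vary.

*Step 1: $p$ samples approximate a submodule.* Let $\mathcal H=V'\oplus\operatorname{End}(V'')$, where the group acts on the second summand by left multiplication. That summand is a sum of copies of $V''$. Put $\hat v=(v',\mathrm{id})$, and let $\mathrm{pr}:\mathcal H\to V'$ be the projection.

Call a subspace $S\subseteq\mathcal H$ *$s$-reachable* if, for every finite subset of $S$ and every $\varepsilon>0$, some subspace spanned by $s$ points of $K_{\mathbb C}\hat v$ passes within $\varepsilon$ of each element of that subset. Adjoining $s'$ orbit points to such a subspace gives an $(s+s')$-reachable subspace. If subspaces $S_t$ are $s$-reachable and each element of $S$ is a limit of elements of $S_t$ as $t\to\infty$, then $S$ is $s$-reachable.

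We construct a $p$-reachable submodule $J$ that $\mathrm{pr}$ maps isomorphically onto $V'$. Start from $J=0$. Suppose that the submodule $J$ is $(\dim J)$-reachable, that $\mathrm{pr}$ is injective on $J$, and that $\mathrm{pr}J\ne V'$. Choose an invariant complement $C$ of $J$, and let $\bar v$ be the $C$-component of $\hat v$. Let $\eta$ be the largest height in $V'/\mathrm{pr}J$. The irreducible summands of $C$ are those of $V'/\mathrm{pr}J$ together with copies of $V''$. By our ordering, $\eta$ is also the largest height in $C$.

Since $v'$ is cyclic, there is $y\in K$ for which the height-$\eta$ component $w$ of $y\bar v$ has nonzero image in $V'/\mathrm{pr}J$. The vector $w$ is a highest weight vector, so it generates an irreducible submodule $C_0\subseteq C$. The map $C_0\to V'/\mathrm{pr}J$ is nonzero and hence injective. Choose group elements $y_l$ such that the vectors $y_lw$ form a basis of $C_0$. Then
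$$e^{-t\eta}\,y_l\tau(t)y\,\bar v\longrightarrow y_lw,\qquad y_l\tau(t)y\,\bar v\equiv y_l\tau(t)y\,\hat v\pmod J .$$
So $J\oplus C_0$ is $(\dim J+\dim C_0)$-reachable, and $\mathrm{pr}$ is injective on it. Repeating this step gives the required $J$.

*Step 2: $2j-1$ more samples give rank $d+1$.* By Lemma 4, choose $g_1,\dots,g_{2j-1}$ that give rank at least $j$ on every nonzero vector of $V''$. The space $S=J+\operatorname{span}\{g_i\hat v\}$ is $(p+2j-1)$-reachable.

For $v''\in V''$, the equivariant map
$$Q_{v''}:\mathcal H\to V,\qquad (w',T)\mapsto(w',Tv''),$$
sends $\hat v$ to $v=(v',v'')$. The submodule $Q_{v''}J$ is a complement of $V''$, so $V/Q_{v''}J\cong V''$. If $v$ is cyclic, its image in this quotient is nonzero. Hence
$$\dim Q_{v''}S\ge p+j=d+1. \tag{6}$$

To pass from $S$ to an actual tuple, we reduce to a compact set of vectors $v''$. Let
$$A=\{Tv':T\in\operatorname{Hom}_K(V',V'')\}.$$
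The submodule generated by $(v',v'')$ projects onto $V'$. It is therefore either $V$ or the graph of an equivariant map $V'\to V''$. So $(v',v'')$ is cyclic exactly when $v''\notin A$. For $c\neq0$ and equivariant $T$, the automorphism $(w',w'')\mapsto(w',cw''+Tw')$ preserves the rank of every tuple of translates. It thus suffices to consider unit vectors $v''\in A^\perp$.

These vectors form a compact set. Hence (6) remains true, for all of them at once, when $S$ is replaced by any subspace passing close enough to a basis of $S$. By reachability, some tuple of length $p+2j-1$ gives rank at least $d+1$ on all cyclic vectors $(v',v'')$. Such tuples form a Zariski-open set, by the argument of Lemma 2(1) applied to $\mathbb P(A^\perp)$.

*Step 3: $p$ more samples remove $v'$.* Let $Z\subseteq V'\times K_{\mathbb C}^{p+2j-1}$ consist of the pairs $(v',h)$ for which some cyclic vector $(v',v'')$ has translates of rank at most $d$. This set is constructible. Its fibre over $v'$ is empty if $v'$ is not cyclic, and is not Zariski dense otherwise, by Step 2. If a tuple has rank at most $d$, so do all its subsequences. Lemma 3 with $\Theta=V'$ now gives the result for tuples of length $(p+2j-1)+p=2d+1$. ∎

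Call a tuple *bad* for a representation $\pi$ if (2) fails for some $v$. Equivalently, the translates of some $v$ span a space of dimension at most $d$ that does not contain $\pi(G)v$. Subsequences of a bad tuple are bad.

**Lemma 6** (All finite-dimensional representations). *Let $N\ge(n+2)d+1$. Almost every $h\in G^N$ is bad for no finite-dimensional unitary representation of $G$.*

*Proof.* First let $n=0$. Apply Lemma 5 to $V=\operatorname{span}\pi(K)v$, with $\min\{d,\dim V-1\}$ in place of $d$. There are only countably many isomorphism classes of such $V$, and $K$ is Zariski dense in $K_{\mathbb C}$. So the bad tuples lie in a countable union of zero sets of nonzero real-analytic functions on the connected manifold $K^N$. This union is null.

Now let $n\ge1$, and fix one finite-dimensional unitary $\pi$. The closure $K'$ of $\pi(G)$ is a compact connected Lie group with the same orbit spans. The map $G^{2d+1}\to(K')^{2d+1}$ is analytic and has dense image, so it pulls nonzero analytic functions back to nonzero analytic functions. By the case $n=0$, the $(2d+1)$-tuples that are bad for this $\pi$ form a null set.

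It remains to let $\pi$ vary. The irreducible unitary representations of $G$ are $(k,t)\mapsto e^{i\xi\cdot t}\sigma(k)$, with $\sigma$ irreducible and $\xi\in\mathbb R^n$. Suppose that (2) fails for $\pi$ and $v$. Restrict to the span of the orbit of $v$. If it has more than $d+1$ irreducible summands, project onto $d+1$ of them. The inequality still fails. Multiplying $\pi$ by a character changes neither side of (2), so we may also take the first frequency $\xi$ to be zero. There are countably many choices of the $\sigma$'s, and for each choice the remaining frequencies have at most $nd$ real coordinates.

Fix the $\sigma$'s and an integer $R\ge1$. Restrict the frequency coordinates to $[-R,R]$ and the samples to $X=K\times[-R,R]^n$. By analyticity, a subspace contains $\pi(G)v$ as soon as it contains $\pi(X)v$. Badness is therefore a globally subanalytic condition on the frequencies and the samples. Subanalytic subsets of $X^s$ are null exactly when they have less than full dimension. Lemma 3, with $s=2d+1$ and $p=nd$, shows that the tuples of length $(n+2)d+1$ that are bad for some such frequencies form a null set. A countable union over $R$ and the $\sigma$'s completes the proof. ∎

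**Lemma 7** (Sample values determine the function). *Let $h$ satisfy the conclusion of Lemma 6. Let $\psi:G\to\mathbb C$ be bounded and continuous, and suppose that the functions $\psi(\cdot\,h_i)$ span at most $d$ dimensions. If $\psi(h_i)=0$ for all $i$, then $\psi=0$.*

*Proof.* Let $\mathcal C\subseteq\mathbb C^N$ be the space of linear relations among the $\psi(\cdot\,h_i)$. It has codimension at most $d$. Write $h_i=(k_i,t_i)$ and
$$A_c(\sigma,\xi)=\sum_ic_ie^{i\xi\cdot t_i}\sigma(k_i).$$
Call $(\sigma,\xi)$ *active* if the matrices $A_c(\sigma,\xi)$, $c\in\mathcal C$, have a common nonzero kernel vector.

There are at most $d$ active pairs. Otherwise, take kernel vectors for $d+1$ of them. They lie in pairwise inequivalent irreducible representations, so their sum is cyclic in the direct sum. Its $N$ translates satisfy all relations in $\mathcal C$ and so have rank at most $d$. This contradicts Lemma 6.

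Let $\psi_\sigma(t)=\int_K\psi(k,t)\sigma(k)^{-1}dk$. For $c\in\mathcal C$, invariance of Haar measure gives
$$\sum_ic_i\,\sigma(k_i)\,\psi_\sigma(t+t_i)=0 .$$
Taking Fourier transforms in $t$ gives $A_c(\sigma,\xi)\widehat{\psi_\sigma}=0$ as tempered distributions. (For $n=0$ there is no variable $t$, and the Fourier transform is omitted.) Near an inactive $\xi$, the smooth matrix $\sum_cA_c^*A_c$, summed over a basis of $\mathcal C$, is invertible. So $\widehat{\psi_\sigma}$ is supported on the active frequencies.

It follows that only finitely many $\psi_\sigma$ are nonzero. Each is bounded and has a finitely supported Fourier transform, so it is a trigonometric polynomial. By the Peter–Weyl theorem, $\psi$ is a matrix coefficient of a finite-dimensional unitary representation of $G$.

The right translates of $\psi$ therefore span a finite-dimensional unitarizable representation. By Lemma 6, every $\psi(\cdot\,g)$ is a linear combination of the $\psi(\cdot\,h_i)$. Evaluating at the identity gives $\psi(g)=0$. ∎

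*Proof of Theorem 1.* Take $h$ as in Lemma 6. Let $\pi$ be any continuous unitary representation, and suppose that $S=\operatorname{span}\{\pi(h_i)v\}$ has dimension at most $d$. For each $w\perp S$, the function $\psi(g)=\langle\pi(g)v,w\rangle$ satisfies the hypotheses of Lemma 7, so it vanishes. Hence $\pi(G)v\subseteq S$, which is (2). ∎

### A.3 Proof of Theorem 2

Almost surely, $h$ satisfies the conclusion of Lemma 6. Zero loss means that the set
$$E=\{g:\Phi(gh_i)=M_g\Phi(h_i)\text{ for all }i\}$$
has full $\mu$-measure. Let $\mathcal C=\{c\in\mathbb C^N:\sum_ic_i\Phi(h_i)=0\}$, which has codimension at most $d$. For $c\in\mathcal C$, the identity
$$\sum_ic_i\Phi(gh_i)=0 \tag{7}$$
holds for $g\in E$. By continuity it holds on $\Omega$, and by Assumption 1 it holds on $G$.

Let $\mathcal N$ be the real span of the coordinate functions of $y\mapsto\Phi(gy)$, as $g$ ranges over $G$. By (7), every $\psi\in\mathcal N$ satisfies $\sum_ic_i\psi(\cdot\,h_i)=0$ for all $c\in\mathcal C$. By Lemma 7, a member of $\mathcal N$ that vanishes at all the $h_i$ vanishes identically.

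Apply this to $\langle w,\Phi(\cdot)\rangle$ with $w\perp W$. We obtain $\Phi(G)\subseteq W$. By (7), for each $g\in G$ there is a unique linear map $\rho(g):W\to W$ with $\rho(g)\Phi(h_i)=\Phi(gh_i)$ for all $i$. The coordinates of $y\mapsto\Phi(gy)-\rho(g)\Phi(y)$ belong to $\mathcal N$ and vanish at every $h_i$. Thus
$$\Phi(gy)=\rho(g)\Phi(y)\qquad\text{for all }g,y\in G .$$

Since $\Phi(G)$ spans $W$, this identity gives $\rho(1)=I$ and $\rho(gg')=\rho(g)\rho(g')$. The definition of $\rho$ shows that it is continuous and bounded, and that $\rho(g)=M_g|_W$ for $g\in E$. A bounded subgroup of $GL(W)$ has compact closure, so it preserves an inner product. ∎

**Remark 1** (Nonlinear and student–teacher predictors). Suppose that the prediction for sample $i$ is $M_gb_i$, where $b_i\in\mathbb R^r$ is arbitrary and $M_g\in\mathbb R^{d\times r}$. Let $N\ge(n+2)r+1$, and let $\mathcal C$ be the space of relations among the $b_i$. The same argument shows that evaluation at the samples embeds $\mathcal N$ in the annihilator of $\mathcal C$, so $\dim\mathcal N\le r$. As $\mathcal N$ is invariant under left translation, a basis of it defines an equivariant map. The encoder is then a linear image of an equivariant map of dimension at most $r$.

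**Remark 2** (Small loss). Let $G$ be compact, $\Omega=G$ and $N\ge 2d+1$. For almost every training set and all $L,\varepsilon>0$, there is $\delta>0$ with the following property. If $\Phi$ is $L$-Lipschitz, $\|\Phi\|_\infty\le1$, $\sup_g\|M_g\|\le L$ and $\mathcal L\le\delta$, then $\Phi$ is uniformly within $\varepsilon$ of an exactly equivariant map. Otherwise, take counterexamples with loss tending to zero. Along a subsequence, the maps $\Phi$ converge uniformly and the predictors converge weakly in $L^2(\mu)$. The limit has zero loss, so it is equivariant by Theorem 2, a contradiction.

### A.4 Proof of Proposition 3

*Construction of the encoder.* Let $\pi$ be an orthogonal representation on $\mathbb R^{d+1}$ with a cyclic vector $v$. Let $w\ne0$ span a line that is not invariant. Suppose that
$$\psi(g)=\langle w,\pi(g)v\rangle$$
vanishes at $h_1,\dots,h_N$. With $P$ the orthogonal projection onto $w^\perp\cong\mathbb R^d$, set
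$$\Phi(g)=P\pi(g)v,\qquad M_g=P\pi(g)|_{w^\perp}.$$
Since $\pi(h_i)v\in w^\perp$, we have $\Phi(gh_i)=M_g\Phi(h_i)$ for all $g$ and $i$. If $\Phi$ were equivariant under linear maps $\rho(g)$, cyclicity of $v$ would give $P\pi(g)=\rho(g)P$. Then $\ker P=\mathbb Rw$ would be invariant, a contradiction.

*Reduction to a rank computation.* Let $\psi_\theta$ be a smooth family of such functions, and let $\Sigma$ be the zero set of $\psi_{\theta_0}$. Suppose that the derivatives $\partial_\theta\psi$ at $\theta_0$, restricted to $\Sigma$, span $N$ dimensions. Then there are $N$ points of $\Sigma$ at which their evaluation matrix has rank $N$. By the implicit function theorem, every nearby $N$-tuple lies in the zero set of some $\psi_\theta$. It remains to verify this rank condition.

*Cases 1 and 2.* Let $\pi$ be the standard representation of $SO(d+1)$, or the representation of $SO(3)$ on real spherical harmonics of degree $l=d/2$. Both are irreducible. Let $v_0$ be a unit vector fixed by the subgroup $L=SO(d)$, respectively $L=SO(2)$. Its multiples are the only $L$-fixed vectors.

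Vary $(v,w)$ near $(v_0,v_0)$. The derivatives include the functions
$$\langle w',\pi(g)v_0\rangle+\langle v_0,\pi(g)v'\rangle,\qquad v',w'\perp v_0 ,$$
which have $2d$ parameters. Suppose that one of them vanishes on $\Sigma$. The set $\Sigma$ is invariant under inversion and under right multiplication by $L$. Averaging over $L$ on the right removes the second term and preserves the first, so the two terms vanish separately. It therefore suffices to show that if $w'\perp v_0$ and $\langle w',\pi(g)v_0\rangle=0$ on $\Sigma$, then $w'=0$.

In Case 1, the vectors $\pi(g)v_0$ with $g\in\Sigma$ fill the unit sphere of $v_0^\perp$, so $w'=0$. In Case 2, the condition says that the harmonic $w'$ vanishes on the $l$ circles of colatitude $\beta$ given by $P_l(\cos\beta)=0$, where $P_l$ is the Legendre polynomial. The azimuthal modes of $w'$ are multiples of
$$e^{\pm is\alpha}\sin^s\!\beta\;P_l^{(s)}(\cos\beta),\qquad1\le s\le l,$$
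and each mode vanishes on these circles. The derivative $P_l^{(s)}$ is a nonzero polynomial of degree less than $l$, so it cannot vanish at all $l$ roots of $P_l$. Hence $w'=0$.

*Case 3.* Let $d=2k$ and
$$\psi_\theta(z)=a_0+\sum_{j=1}^k\big(a_j\cos(\xi_j\cdot z)+b_j\sin(\xi_j\cdot z)\big).$$
This has the required form whenever the $\pm\xi_j$ are distinct and nonzero and $\psi_\theta$ is not constant. At the base point take $\xi_j=je_1$, $a_0=0$, all $b_j=0$ and $a_k=1$, with the other $a_j$ small and nonzero. Then $\psi_{\theta_0}$ is an even function of $z_1$ with $2k$ zeros per period.

The derivatives are the functions
$$q(z_1)+\sum_{s=1}^nz_s\,p_s(z_1),$$
where $q$ is a trigonometric polynomial of degree at most $k$ and each $p_s$ is a sine polynomial of degree at most $k$. They form a space of dimension $2k+1+nk$.

Suppose that one of them vanishes on $\Sigma$. For each zero $\beta$, the affine function $q(\beta)+\sum_sz_sp_s(\beta)$ vanishes on $(\beta+2\pi\mathbb Z)\times\mathbb R^{n-1}$. So $q$ and all the $p_s$ vanish at the $2k$ zeros, and each is a multiple of $\psi_{\theta_0}$. The $p_s$ are odd, so they are zero. Restriction to $\Sigma$ thus has a one-dimensional kernel, and its rank is $(n+2)k=N$. ∎

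### A.5 Proof of Proposition 4

*Part 1.* Let $\Phi_j$ be the $j$-th block of $\Phi$. By Theorem 2, for $\mu$-almost every $g$,
$$\Phi_j(gy)=M^{(j)}_{g_j}\Phi_j(y)\qquad\text{for all }y\in G. \tag{8}$$
Choose a nonempty open product set $B\subseteq\Omega$, taking $B=G$ if $\Omega=G$. Setting $y=1$ shows that $\Phi_j$ agrees almost everywhere on $B$ with a function of $g_j$. By Fubini's theorem and continuity, $\Phi_j$ depends only on $g_j$ on $B$. By Assumption 1, this extends to $G$. Since the other factors act transitively on their latents, the block depends only on $z^{(j)}$.

In the rotation case, regard the block as a complex-valued function $\Psi$ on $G_j$. By (8), $\Psi(t+s)=e^{i\theta_j(t)}\Psi(s)$ for all $s$ and almost every sampled $t$. Hence
$$\Psi(t+s)\Psi(0)=\Psi(t)\Psi(s)$$
for these $t$, and then for all $t$ by continuity and Assumption 1. Taking $s=t$ with $\Psi(t)\ne0$ shows that $\Psi(0)\ne0$. So $\Psi/\Psi(0)$ is a bounded continuous character, of the form $e^{ic_jt}$. Both claims follow.

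*Part 2.* Decompose $\rho$ into real irreducible summands. Each is a tensor product of odd-dimensional irreducible representations of the factors. A summand on which $s\ge1$ factors act nontrivially has dimension at least $3s+2$, unless it is the standard three-dimensional representation of a single factor.

Since $f$ is injective on the cluster, every factor acts nontrivially on some summand. As $\dim W\le3m+1$, the space $W$ consists of exactly one standard summand for each factor and at most one trivial summand.

The component of $f\circ\varphi$ in the $j$-th standard summand is an equivariant map $\mathbb S^2\to\mathbb R^3$. Its value at $z^{(j)}$ is fixed by the rotations about $z^{(j)}$, so the map is a scalar multiple of the inclusion. The scalar is nonzero because the features span $W$. The trivial component is constant. This gives the stated formula and rank. ∎
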